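# Orthogonal Multi-Output Gaussian Processes Are Within a Factor 2.48 of Optimal for Ordered Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output Gaussian processes (MOGPs) that mix $m$ latent processes through an orthogonal basis admit exact inference at a cost linear in $m$. We ask how much accuracy this constraint costs. The data come from a known, unconstrained linear mixing model, every output is observed under homogeneous noise, and the loss is squared error at the inputs. Suppose that the spectra of the latent kernels decrease in a common order, as for Matérn and exponentiated quadratic kernels on a regularly sampled time series. We prove that some orthogonal model is then within a factor $2.48$ of the Bayes risk, for *every* mixing matrix, noise level, and number of latent processes and outputs. If the spectra are positive, a separable model suffices. The factor cannot be lowered below $4/3$. For arbitrary kernels, we show that a single-output quantity determines the worst-case loss, up to a factor $O(\log m)$ and a doubling of $m$. The loss is polylogarithmic for isotropic Gaussian scale mixtures on arbitrary inputs of fixed dimension, but can be polynomial in $m$ for anisotropic Matérn fields.

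## 1. Introduction

Gaussian processes (GPs; Rasmussen & Williams, 2006) are most often extended to several outputs by mixing independent latent processes linearly. This construction includes the Linear Model of Coregionalisation (LMC; Goovaerts, 1997) and the separable multi-task GP (Bonilla et al., 2008). With $n$ inputs and $m$ latent processes, direct inference takes $O(n^3m^3)$ time.

Bruinsma et al. (2020) showed that an orthogonal mixing matrix splits inference into $m$ single-output problems, reducing the cost to $O(n^3m)$. They call the result the Orthogonal Instantaneous Linear Mixing Model (OILMM). Gu & Shen (2020) study a similar model, and Truffinet et al. (2023) obtain the same decoupling by constraining the noise instead.

The value of this saving depends on what the constraint costs statistically, which Bruinsma et al. make a central question. They show that it costs nothing when all latent kernels coincide. For distinct kernels, they give a Kullback–Leibler (KL) bound that is small when the mixing matrix is already nearly orthogonal. Their experiments suggest much more: the constrained and unconstrained models gave the same reported errors. Related theory concerns fixed models under infill asymptotics (Stein, 1999; Bachoc et al., 2022), separable approximation in Frobenius norm (Genton, 2007), and the gain of separable models over independent ones (Chen et al., 2026). We know of no risk guarantee that is uniform in both the mixing matrix and $m$.

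In this paper, we prove such a guarantee. When the latent spectra decrease in a common order, orthogonality costs at most a factor $2.48$ in mean squared error (Thm. 1). For Matérn latent processes in this setting, a separable model with *one* Matérn kernel achieves the bound, however much the true length scales and smoothness parameters differ. We then treat arbitrary kernels and inputs, where the worst-case cost reduces, up to a logarithm, to a question about single-output GPs (Thm. 2). Tab. 1 summarises the consequences. All results concern fully observed outputs and compare the best orthogonal model with the true one.

| Latent kernels and inputs | Worst-case ratio to the Bayes risk |
|---|---|
| Ordered spectra (Thm. 1) | Between $4/3$ and $2.48$ |
| Radially decreasing positive spectra, quasi-uniform inputs on a torus (Prop. 2) | Bounded in terms of dimension and mesh ratio |
| Isotropic Gaussian scale mixtures, any inputs in fixed dimension (Prop. 4) | Polylogarithmic in $m$, $n$, and the signal-to-noise ratio |
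| Anisotropic Matérn-$\nu$ fields in white noise, dimension $d\ge2$ (Prop. 5) | $\Theta(m^{2\nu/(2\nu+d)})$ |

*Table 1. The price of orthogonality.*

## 2. Multi-Output Gaussian Process Models

### 2.1. Linear Mixing

**Mod. 1 (Linear mixing model).** Let $H\neq0$ be a $p\times m$ matrix with columns $h_j$, and let $k_1,\dots,k_m$ be kernels. The data are generated by
$$
\begin{aligned}
x_j&\sim\mathcal{GP}(0,k_j)\ \text{independently},&&\text{(latent processes)}\\
f(t)&=Hx(t),&&\text{(signal)}\\
y(t)&=f(t)+\varepsilon(t),&&\text{(observations)}
\end{aligned}
$$
where the $\varepsilon(t)\sim\mathcal N(0,I_p)$ are independent.

Any noise level $\sigma^2$ is covered by dividing $H$ by $\sigma$. Our upper bounds allow linearly dependent columns, so they cover the LMC. Our lower bounds use independent columns, so they hold within the Instantaneous Linear Mixing Model (ILMM) of Bruinsma et al.

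An *OILMM* has mixing matrix $US^{1/2}$, where $U$ has orthonormal columns and $S$ is diagonal, and noise covariance $\sigma^2I_p+UDU^\top$ with $D$ diagonal. A *separable* model has kernel $k(t,t')B$ with $B\succeq0$, and unit noise. Diagonalising $B$ shows that it is an OILMM.

### 2.2. The Price of Orthogonality

Fix $n$ inputs, and let $K_j$ be the kernel matrix of $k_j$. The *risk* of an estimator of $f$ is its expected squared error under Mod. 1, summed over inputs and outputs. Write
$$\varphi(\lambda)=\frac{\lambda}{1+\lambda},\qquad r(A)=\operatorname{tr}A(I+A)^{-1}.$$
The Bayes risk is
$$R=r(K_f),\qquad K_f=\sum_j h_jh_j^\top\otimes K_j .$$

Now estimate $f$ by the posterior mean of an OILMM, and complete its basis to an orthonormal basis $u_1,\dots,u_p$. The estimate of $u_i^\top f$ uses only $u_i^\top y$. The true kernel matrix of $u^\top f$ is
$$K_u=\sum_j(u^\top h_j)^2K_j,$$
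so the risk is at least $\sum_i r(K_{u_i})$. Equality holds for the *matched* OILMM, which has unit noise and gives each $u_i^\top f$ its true kernel. The best risk of any OILMM is therefore
$$R_\perp=\min_{u_1,\dots,u_p}\sum_{i=1}^p r(K_{u_i}).$$

We call $R_\perp/R$ the *price of orthogonality*. The choice of basis matters. For $n=m=1$, $K_1=1$, and $h_1=(1,\dots,1)$, independent GPs have risk $p/2$, whereas $R<1$.

## 3. Ordered Spectra

### 3.1. Setting

We consider three settings in which the kernels share a frequency domain $(\Omega,\mu)$ and have spectra $g_j\ge0$.

1. *Finitely many inputs.* The $K_j$ have common eigenvectors, indexed by $\Omega=\{1,\dots,n\}$, and eigenvalues $g_j(\omega)$. The measure $\mu$ is counting measure.
2. *Time series.* The processes are stationary and observed on $\mathbb Z$. Here $\Omega=[-\pi,\pi]$, $d\mu=d\omega/2\pi$, and risks are per time step.
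3. *Random fields.* The processes are stationary on $\mathbb R^d$ and observed in white noise. Here $\Omega=\mathbb R^d$, $d\mu=d\omega/(2\pi)^d$, and risks are per unit volume.

Spectra are assumed continuous and integrable. Put
$$F(\omega)=\sum_jg_j(\omega)h_jh_j^\top,\qquad F_u(\omega)=u^\top F(\omega)u.$$
By the Wiener filter formulas,
$$R=\int r(F)\,d\mu,\qquad R_\perp=\min_{u_1,\dots,u_p}\sum_i\int\varphi(F_{u_i})\,d\mu .$$

The spectra are *ordered* if every $g_j$ is a nonincreasing function of $|\omega|$. A *reference spectrum* is a spectrum $g_*>0$ such that every $g_j/g_*$ is a nondecreasing function of $|\omega|$. Positive ordered spectra always have one, namely $\prod_jg_j$.

The standard families contain their own reference spectra. We parametrise Matérn kernels by their smoothness $\nu$ and inverse range $\kappa$, so that the spectrum on $\mathbb R^d$ is proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$.

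**Prop. 1.** In settings 2 and 3, isotropic Matérn and exponentiated quadratic (EQ) kernels have positive ordered spectra. If all kernels are Matérn, the Matérn kernel with parameters $\max_j\nu_j$ and $\min_j\kappa_j$ gives a reference spectrum. If all are EQ, the one with the longest length scale does. The same holds in setting 1 for the kernels $(\kappa^2I+L)^{-\nu}$ and $e^{-\ell^2L}$, where $L$ is the Laplacian of any weighted graph.

See App. A for the proof.

### 3.2. A Universal Constant

The following theorem is our main result. The upper bounds are proven in App. B and the lower bounds in App. C.

**Thm. 1.** Suppose that the spectra are ordered, and let
$$C_0=\Big(\int_0^\infty e^{-s}\varphi(s)\,ds\Big)^{-1}=2.477\ldots$$
For all $m$, $p$, and $H$:

1. $R_\perp\le C_0R$.
2. For every reference spectrum $g_*$, there is a $B\succeq0$ with $\operatorname{rank}B\le\operatorname{rank}H$ such that the posterior mean of the separable model with spectrum $g_*(\omega)B$ has risk at most $C_0R$.

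No constant below $4/3$ is valid in (1), and no constant below $2$ is valid in (2).

The theorem places no condition on the angles between the columns of $H$, and the orthogonal model uses no more latent processes than the true one.

### 3.3. Choice of Basis

The Bayes estimator uses a different eigenbasis at every frequency, whereas an OILMM must commit to one. Ordered spectra make the matrices $F(\omega)$ a chain in the positive semidefinite order. Their leading eigenspaces need not be nested, but the next lemma provides nested subspaces that serve equally well in operator norm. Let $N_\theta(F)$ be the number of eigenvalues of $F$ exceeding $\theta$.

**Lem. 1.** Let $\mathcal F$ be a family of positive semidefinite $p\times p$ matrices, totally ordered by $\preceq$, and let $\theta>0$. There is an orthonormal basis $u_1,\dots,u_p$ such that, for every $F\in\mathcal F$,
$$v^\top Fv\le\theta\|v\|^2\qquad\text{for all }v\in\operatorname{span}\{u_i:i>N_\theta(F)\}.$$

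Drawing $\theta$ from a suitable distribution turns this operator-norm bound into a bound on the risk.

The lemma rests on the extension of semidefinite subspaces, a standard fact of indefinite linear algebra (Gohberg et al., 2005). Van der Veen (1996) used indefinite forms in a related way for low-rank approximation, and nested subspaces with additive error guarantees appear in online PCA (Boutsidis et al., 2015). The random threshold is borrowed from competitive analysis (Karlin et al., 1994).

### 3.4. Scattered Inputs

A constant factor does not require the kernel matrices to commute. Call $n$ inputs on the torus $\mathbb R^d/\mathbb Z^d$ *$\gamma$-quasi-uniform* if they are at least $n^{-1/d}/\gamma$ apart and every point of the torus is within $\gamma n^{-1/d}$ of one of them.

**Prop. 2.** Let $k_j(t,t')=\sum_{\omega\in\mathbb Z^d}g_j(\omega)e^{2\pi\mathrm i\omega\cdot(t-t')}$ have summable ordered spectra with a summable reference spectrum $g_*$. On $\gamma$-quasi-uniform inputs, for every $H$, some separable model with spectrum $g_*(\omega)B$ has risk at most $C_{d,\gamma}R$.

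See App. D for the proof.

### 3.5. Kullback–Leibler Divergence

The natural scale for log-likelihoods is the information gain $\mathcal I=\frac12\log\det(I+K_f)$. On this scale, the price is doubly logarithmic in the signal-to-noise ratio (App. F).

**Prop. 3.** Consider setting 1 with ordered spectra. Let $J$ be the smallest positive integer with $1+\|K_f\|_{\rm op}\le2^{2^J}$. Some OILMM satisfies
$$\operatorname{KL}\big(p(y)\,\|\,p_{\rm OILMM}(y)\big)\le(2J+1)\,\mathcal I .$$
Conversely, for every $m$ there is such an ILMM with $J\le Cm$ for which every OILMM has divergence at least $(cm-1)\mathcal I$. Here $c,C>0$ are universal.

For comparison, the bound of Bruinsma et al., which concerns the joint law of $x$ and $y$, is linear in both $n$ and the signal-to-noise ratio.

## 4. Arbitrary Kernels

### 4.1. Reduction to a Single Output

Now let $K_1,\dots,K_m$ be any nonzero positive semidefinite $n\times n$ matrices. For $\beta\in(0,\infty]$, define
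$$\tau(\beta)=\sup\ \frac{r\big(\sum_jc_ja_jK_j\big)}{\max_jr(a_jK_j)},$$
where the supremum is over amplitudes $a_j\ge0$, not all zero, and probability vectors $(c_j)$ with $\sum_jc_ja_j\le\beta$.

This is a single-output quantity. Its numerator is the risk of the best linear smoother when the kernel is $a_jK_j$ with probability $c_j$. Thus $\tau$ measures what a linear smoother loses by not knowing the kernel.

**Thm. 2.** For any $K_1,\dots,K_m$:

1. Every $H$ satisfies $R_\perp\le(1+\log\operatorname{rank}H)\,\tau(\|H\|_{\rm op}^2)\,R$.
2. Some ILMM with $2m$ latent processes, each having one of the $K_j$ as its kernel matrix, satisfies $R_\perp\ge c\,\tau(\infty)R$, where $c>0$ is universal.

See App. G for the proof. Up to the logarithm, a family of kernels tolerates orthogonality exactly when its members of equal difficulty can share a smoother.

### 4.2. Application to Isotropic Kernels on Arbitrary Inputs

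An *isotropic Gaussian scale mixture* is a kernel $\int e^{-\|t-t'\|^2/\ell^2}\pi(d\ell)$, where $\pi$ is a probability measure on $(0,\infty)$. Examples are the Matérn, EQ, and rational quadratic kernels.

**Prop. 4.** Let the $k_j$ be isotropic Gaussian scale mixtures on $\mathbb R^d$. For any $n$ inputs and any $H$,
$$R_\perp\le C_d\,(1+\log m)\,\log^{2d+1}\!\big(3+n+\|H\|_{\rm op}^2\big)\,R .$$
Conversely, for infinitely many $n$, there are $n$ inputs in $\mathbb R$ and an ILMM with $O(\log n)$ EQ latent processes and $\|H\|_{\rm op}^2\le\log n$ such that $R_\perp/R\ge c\log n/\log\log n$.

See App. H for the proof. The second part shows that a constant bound requires some regularity of the inputs.

### 4.3. Application to Anisotropic Kernels

The picture changes when each latent process has its own length scale in each input dimension (App. I).

**Prop. 5.** In setting 3, fix $d\ge2$ and $\nu>0$. Consider all ILMMs with $m$ latent spectra $g_j\propto(1+\|D_j\omega\|^2)^{-\nu-d/2}$, where the $D_j$ are positive diagonal matrices. The supremum of $R_\perp/R$ lies between $c_{d,\nu}\,m^{2\nu/(2\nu+d)}$ and $m^{2\nu/(2\nu+d)}$.

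The upper bound holds for every orthonormal basis of $\operatorname{col}(H)$. In the worst case, therefore, optimising the basis gains only a constant factor.

## 5. Discussion and Conclusion

For ordered spectra, an orthogonal basis costs at most a universal constant in smoothing error, and separability costs no more than that constant when the spectra are positive. In general, the cost is governed by whether the latent kernels can share a smoother. Different isotropic length scales are nearly harmless, whereas different anisotropies can be expensive.

Two gaps remain. The best constant in Thm. 1(1) is only located in $[4/3,2.48]$, and we have not determined whether the logarithm in Thm. 2 is needed. Our results also concern expressivity alone. They do not bound the error from learning the basis, and they do not cover missing outputs or extrapolation.

---

# Supplementary Material

## Notation and Assumptions

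Constants $c,C>0$ may change from line to line. In upper bounds we work inside $\operatorname{col}(H)$, since directions orthogonal to it carry no signal and cost nothing. We use three properties of $r$ on positive semidefinite matrices.

- **(P1)** $r$ is monotone under $\preceq$, and $r(TAT^*)\le r(A)$ if $\|T\|_{\rm op}\le1$. Both follow from the min–max principle.
- **(P2)** $r(A+B)\le r(A)+r(B)$, because $\operatorname{tr}A(I+A+B)^{-1}\le r(A)$. Also, $r(sA)\ge s\,r(A)$ for $s\in[0,1]$.
- **(P3)** A linear smoother $W$ has risk $\|W\|_F^2+\operatorname{tr}(I-W)A(I-W)^\top$ on a signal with covariance $A$. The minimum is $r(A)$, attained at $W=\varphi(A)$. In particular, $r(A)$ is at most the sum of $r$ over the diagonal blocks of $A$, and $r(A)\le\operatorname{rank}P+\operatorname{tr}(I-P)A$ for every orthogonal projection $P$.

## A. Standard Kernels (Prop. 1)

*Proof.* In settings 1 and 3, the spectra have the form $(\kappa_j^2+z)^{-\alpha_j}$ or $e^{-b_jz}$, where $z$ is an eigenvalue of $L$, listed in increasing order, or $z=|\omega|^2$. They are positive and decreasing in $z$. The derivative of $\log(g_j/g_*)$ in $z$ is
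$$\frac{\alpha_*}{\kappa_*^2+z}-\frac{\alpha_j}{\kappa_j^2+z}\ge0\qquad\text{or}\qquad b_*-b_j\ge0 .$$

In setting 2, let $\vartheta_s$ be the spectrum of $e^{-t^2/4s}$ on $\mathbb Z$. By Jacobi's triple product, with $x=e^{-1/4s}$,
$$\vartheta_s(\omega)=\prod_{k\ge1}(1-x^{2k})\,(1+2x^{2k-1}\cos\omega+x^{4k-2}).$$
Each factor is a positive multiple of $b_k(s)+\cos\omega$, where $b_k(s)=\cosh((2k-1)/4s)>1$ decreases in $s$. So $\vartheta_s$ is positive and decreasing on $[0,\pi]$. Moreover, for $0\le\omega<\omega'\le\pi$, the ratio $\vartheta_s(\omega')/\vartheta_s(\omega)$ decreases in $s$. This settles the EQ case.

A Matérn kernel has spectrum $g\propto\int_0^\infty s^{\nu-1}e^{-\kappa^2s}\vartheta_s\,ds$, which is positive and decreasing. The quotient $g(\omega')/g(\omega)$ is the mean of the above ratio under the density proportional to $s^{\nu-1}e^{-\kappa^2s}\vartheta_s(\omega)$. Raising $\nu$ or lowering $\kappa$ multiplies this density by an increasing function of $s$, which lowers the mean. Hence $g_*(\omega')/g_*(\omega)\le g_j(\omega')/g_j(\omega)$. ∎

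## B. Upper Bounds in Thm. 1

*Proof of Lem. 1.* Let $b$ be the bilinear form of $F-\theta I$, and let $N=N_\theta(F)$. We first show that any subspace $Q$ on which $b$ is nonpositive extends to such a subspace of dimension $p-N$.

Adding the kernel $Z$ of $b$ to $Q$ preserves nonpositivity, so assume $Z\subseteq Q$. Suppose that $\dim Q<p-N$. The equations $b(v,Q)=0$ impose $\dim Q-\dim Z$ conditions on $v$. The strictly negative eigenspace has dimension $p-N-\dim Z$, which is larger, so it contains a solution $v\ne0$. Since $b(v,v)<0$, we have $v\notin Q$, and $b$ is nonpositive on $Q+\mathbb Rv$. Repeat this step until the dimension is $p-N$.

Now take a finite chain $F_1\succeq F_2\succeq\cdots$. A subspace on which $F_l-\theta I$ is nonpositive has the same property for $F_{l+1}-\theta I$. Successive extensions therefore give such subspaces $Q_1\subseteq Q_2\subseteq\cdots$, of dimensions $p-N_\theta(F_l)$. Choose an orthonormal basis whose last $\dim Q_l$ vectors span $Q_l$ for each $l$.

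For an infinite chain, the bases that work for a given $F$ form a closed subset of the compact orthogonal group. Any finitely many of these subsets intersect, so all of them do. ∎

**Lem. 2.** There is a random variable $\theta>0$ such that, for all $\lambda\ge0$,
$$\mathbb E\big[\mathbb 1(\lambda>\theta)+\min(\lambda,\theta)\big]=C_0\varphi(\lambda).$$

*Proof.* Let $\Psi(\lambda)=\int_0^\infty e^{-s}(C_0\varphi(\lambda+s)-1)\,ds$. Then $\Psi(0)=0$, and integration by parts gives $\Psi'=\Psi+1-C_0\varphi$. In particular, $\Psi'(0)=1$. Also,
$$\Psi'(\lambda)=C_0\int_0^\infty e^{-s}(1+\lambda+s)^{-2}ds$$
decreases continuously to zero. We may thus define $\theta$ by $\mathbb P(\theta>\lambda)=\Psi'(\lambda)$. The expectation is then $1-\Psi'(\lambda)+\Psi(\lambda)=C_0\varphi(\lambda)$. ∎

*Proof of Thm. 1(1).* Let $\lambda_1(\omega)\ge\lambda_2(\omega)\ge\cdots$ be the eigenvalues of $F(\omega)$. By Lem. 2 and Tonelli's theorem, some $\theta>0$ satisfies
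$$\int\Big(N_\theta(F)+\sum_k\min(\lambda_k,\theta)\Big)d\mu\le C_0R .$$
Take the basis of Lem. 1 for this $\theta$ and the chain $\{F(\omega)\}$.

Fix $\omega$, put $N=N_\theta(F(\omega))$, and compress $F(\omega)$ to $\operatorname{span}\{u_i:i>N\}$. The $k$th largest eigenvalue of the compression is at most $\theta$ by Lem. 1, and at most $\lambda_k$ by Cauchy interlacing. Taking the trace,
$$\sum_{i>N}F_{u_i}\le\sum_k\min(\lambda_k,\theta).\tag{1}$$
Bounding each of the first $N$ terms below by one, we obtain
$$\sum_i\int\min(1,F_{u_i})\,d\mu\le C_0R.\tag{2}$$
The claim follows from $\varphi(\lambda)\le\min(1,\lambda)$. ∎

*Proof of Thm. 1(2).* Keep this basis, and let $A_i=\{\omega:F_{u_i}(\omega)>1\}$. This set is an initial segment in $|\omega|$, and it is bounded because $F_{u_i}$ is integrable. Put $s_i=\sup_{A_i}F_{u_i}/g_*<\infty$, with $s_i=0$ if $A_i$ is empty. Since $F_{u_i}/g_*$ is nondecreasing in $|\omega|$,
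$$s_ig_*\ge F_{u_i}\ \text{ on }A_i,\qquad s_ig_*\le F_{u_i}\ \text{ off }A_i.\tag{3}$$

Let $B=\sum_is_iu_iu_i^\top$. The separable model filters coordinate $i$ by $w=\varphi(s_ig_*)$, so its error at frequency $\omega$ is $w^2+(1-w)^2F_{u_i}$. This is convex in $w$ and minimal at $\varphi(F_{u_i})$.

On $A_i$, (3) gives $w\in[\varphi(F_{u_i}),1]$, so the error is at most its value at $w=1$, which is $1$. Off $A_i$, we have $w\in[0,\varphi(F_{u_i})]$, so the error is at most its value at $w=0$, which is $F_{u_i}$. Now apply (2). ∎

## C. Lower Bounds in Thm. 1

*Proof for (1).* In setting 1, let $n=2^{m-1}$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. For a large $L$ and $l=1,\dots,m$, take
$$h_l=L^le_0+e_l,\qquad g_l(\omega)=\mathbb 1(\omega\le2^{m-l}).$$
Then $F$ equals $F^{(k)}=\sum_{l\le k}h_lh_l^\top$ on a fraction $\mu_k$ of the frequencies, where $\mu_k=2^{-k}$ for $k<m$ and $\mu_m=2^{1-m}$. Note that $\sum_{k>l}\mu_k=\mu_l$ for $1\le l<m$.

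The Gram matrix of $h_1,\dots,h_k$ is the identity plus a matrix of rank one. Hence $r(F^{(k)})\le(k+1)/2$, and
$$R/n\le b_m:=\sum_k\mu_k(k+1)/2 .$$

Let $L\to\infty$ along a sequence on which the optimal bases converge and every $u_i^\top h_l$ converges in $[-\infty,\infty]$. Let $A_k$ be the set of $i$ with $|u_i^\top h_l|\to\infty$ for some $l\le k$. For the limiting basis, put $a_{l,k}=\sum_{i\in A_k}(u_i^\top e_l)^2$, which is nondecreasing in $k$.

If $i\notin A_k$, then $L^ku_i^\top e_0$ is bounded. So $u_i^\top e_0\to0$, and $u_i^\top h_l\to u_i^\top e_l$ for $1\le l<k$. It follows that $a_{0,k}=1$, and thus $|A_k|\ge1+\sum_{1\le l<k}a_{l,k}$. It also follows that, for $i\notin A_k$,
$$\lim u_i^\top F^{(k)}u_i\ge\sum_{1\le l<k}(u_i^\top e_l)^2+\mathbb 1(k<m,\ i\notin A_{k+1})\,(u_i^\top e_k)^2 .$$
The right side is at most one, and $\varphi(\lambda)\ge\lambda/2$ on $[0,1]$. Each $i\in A_k$ costs one in the limit, so
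$$\lim\sum_i\varphi(u_i^\top F^{(k)}u_i)\ge\frac{k+1}2+\frac12\sum_{1\le l<k}a_{l,k}+\frac12\mathbb 1(k<m)(1-a_{k,k+1}).$$
Average with weights $\mu_k$ and use $\sum_{k>l}\mu_ka_{l,k}\ge\mu_la_{l,l+1}$. This gives $\lim R_\perp/n\ge b_m+(1-\mu_m)/2$. As $m\to\infty$, we have $b_m\to3/2$, so the lower bound on $R_\perp/R$ tends to $4/3$. ∎

*Proof for (2).* In setting 1, take $p=m=H=1$, $g_1\equiv1$, and $g_*(\omega)=L^{-\omega}$. For any scalar $B$, at most one frequency has $Bg_*(\omega)\in(L^{-1/2},L^{1/2})$. Every other frequency has error $1-o(1)$ as $L\to\infty$. So the risk is at least $n-1-o(1)$, whereas $R=n/2$. Let $n\to\infty$. ∎

## D. Scattered Inputs (Prop. 2)

Constants in this appendix depend on $d$ and $\gamma$. Let $e_\omega=(e^{2\pi\mathrm i\omega\cdot t_i})_{i=1}^n$ and $\Gamma_\rho=\sum_{|\omega|\le\rho}e_\omega e_\omega^*$, and let $M_\rho$ be the number of terms in this sum. The next lemma follows the arguments of Gröchenig (1992) and Kunis & Potts (2007).

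**Lem. 3.** There is a $\rho_0$ with $M_{\rho_0}\ge cn$ such that $\Phi=[e_\omega]_{|\omega|\le\rho_0}$ satisfies $cnI\preceq\Phi^*\Phi\preceq CnI$, and $\Gamma_\rho\succeq c(M_\rho/n)\Gamma_{\rho_0}$ for all $\rho\ge\rho_0$.

*Proof.* Let $\psi$ be a trigonometric polynomial with frequencies $|\omega|\le\rho_0$, and let $\hat\psi(t)$ be its value at the input nearest to $t$. Taylor expansion and Parseval's identity give
$$\|\hat\psi-\psi\|_{L^2}\le\big(e^{2\pi d\rho_0\gamma n^{-1/d}}-1\big)\|\psi\|_{L^2}.$$
Choose $\rho_0=cn^{1/d}$ so that the factor is $1/2$. The Voronoi cells have volumes between $c/n$ and $C/n$, which gives the bounds on $\Phi^*\Phi$.

For $\rho\le Cn^{1/d}$, the last claim follows from $\Gamma_\rho\succeq\Gamma_{\rho_0}$. For larger $\rho$, put $L=\lfloor\rho/\sqrt d\rfloor$ and consider the kernel
$$\prod_{a=1}^d\Big(\frac{\sin\pi Lt_a}{L\sin\pi t_a}\Big)^2\le\prod_{a=1}^d\min\big(1,(2L|t_a|)^{-2}\big),\qquad t\in[-\tfrac12,\tfrac12]^d.$$
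Its Fourier coefficients lie in $[0,L^{-d}]$ and vanish for $|\omega|>\rho$. Let $\delta=n^{-1/d}/(2\gamma\sqrt d)$. For a fixed $i$, each cube of side $\delta$ centred on $\delta\mathbb Z^d$ contains at most one difference $t_{i'}-t_i$. So the kernel matrix has unit diagonal and off-diagonal row sums at most $(1+C/(L\delta)^2)^d-1\le1/2$. Hence $\Gamma_\rho\succeq L^dI/2\succeq cM_\rho I$. Finally, $\Gamma_{\rho_0}\preceq CnI$. ∎

*Proof of Prop. 2.* Put $\eta_j=\sum_{|\omega|>\rho_0}g_j(\omega)$ and $\tilde g_j=ng_j+\eta_j$. Each $g_j$ is a nonnegative combination of indicators of balls, so Lem. 3 gives $K_j\succeq c(\eta_j/n)\Phi\Phi^*$. Also, $K_j\succeq\Phi\operatorname{diag}(g_j)\Phi^*$. Averaging these bounds and using (P1) and (P2),
$$R\ge c\sum_{|\omega|\le\rho_0}r(\tilde F(\omega)),\qquad\tilde F=\sum_j\tilde g_jh_jh_j^\top.$$
Choose the basis given by (2) for the ordered spectra $\tilde g_j$ on $\{|\omega|\le\rho_0\}$. It suffices to find, for each basis vector $u$, an $s\geq0$ such that the smoother $\varphi(sK_*)$ has risk at most $C\sum_{|\omega|\le\rho_0}\min(1,\tilde F_u)$ on $u^\top f$. Here $K_*$ is the kernel matrix of $g_*$. Write $\tilde F_u=nF_u+\eta$.

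If $\eta\ge1$, take $s$ with $sK_*\succeq K_u$, which is possible since $K_*\succ0$. By (P3), the risk is at most $r(sK_*)\le n\le CM_{\rho_0}$.

If $\eta<1$, choose $s$ as in (3) for the set $\{nF_u>1\}$. Since $K_u\preceq sK_*+\sum_\omega(F_u-sg_*)_+e_\omega e_\omega^*$, (P2) and (P3) bound the risk by
$$\sum_\omega\big[\varphi(nsg_*)+n(F_u-sg_*)_+\big]\le\sum_\omega\min(1,nF_u)\le\sum_{|\omega|\le\rho_0}\min(1,nF_u)+n\eta .$$
Using $n\le CM_{\rho_0}$ again completes the proof. ∎

## E. A Mixing Matrix That No Basis Separates

The remaining lower bounds use a form of the classical result on almost Euclidean sections (Figiel et al., 1977).

**Lem. 4.** There is a universal $c_1\in(0,1/2]$ such that, for every $m$, some invertible $m\times m$ matrix $H$ with $\|H\|_{\rm op}\le1$ has the following property. Every orthonormal basis contains at least $c_1m$ vectors $u$ for which $(u^\top h_l)^2\ge c_1/m$ for at least $3m/4$ indices $l$.

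We call such a vector *spread*, and these indices *good* for it.

*Proof.* We first find a subspace of dimension at least $cm$ in which every $v$ has at least $3m/4$ coordinates of magnitude at least $c\|v\|/\sqrt m$. For $m<44$, take the constant vectors.

Otherwise, let $G$ be a standard Gaussian $m\times k$ matrix with $k=\lfloor m/44\rfloor$, and let $\delta=2^{-17}$. For a fixed unit vector $x$, the probability that at least $m/8$ coordinates of $Gx$ have magnitude at most $2\delta$ is at most $2^m(2\delta)^{m/8}=2^{-m}$. The unit sphere has a $\delta/9$-net of size at most $2^{22k}\le2^{m/2}$, and $\|G\|_{\rm op}>3\sqrt m$ has probability at most $e^{-m/2}$. Fix a $G$ that avoids all these events.

Moving from a net point to a unit vector within $\delta/9$ of it changes at most $m/9$ coordinates of $Gx$ by more than $\delta$. So every unit $x$ has $|(Gx)_l|\ge\delta$ for at least $3m/4$ indices, and $\operatorname{col}(G)$ is the required subspace.

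Let $\Pi$ be the orthogonal projection onto it. Any orthonormal basis has $\sum_i\|\Pi u_i\|^2\ge cm$, so at least $cm/2$ of its vectors have $\|\Pi u_i\|^2\ge c/2$. Take $H=\Pi+\epsilon(I-\Pi)$ with $\epsilon>0$ sufficiently small. ∎

## F. Kullback–Leibler Divergence (Prop. 3)

*Proof.* Under any OILMM, the processes $u_i^\top y$ are independent. Among such laws, the closest to the truth is the product of the true marginals, which is the matched OILMM. Its divergence is
$$\tfrac12\sum_\omega\sum_i\log(1+F_{u_i}(\omega))-\mathcal I .\tag{4}$$

*Upper bound.* Let $\theta_j=2^{2^j}-1$, and take the bases of Lem. 1 for $\theta_0,\dots,\theta_{J-1}$. List their first vectors, then their second vectors, and so on. Apply Gram–Schmidt to this list, skipping dependent vectors, to obtain $u_1,\dots,u_p$.

Fix $\omega$ and write $N_j=N_{\theta_j}(F(\omega))$. For $i>JN_j$, the vector $u_i$ is orthogonal to the first $N_j$ vectors of basis $j$, so $F_{u_i}\le\theta_j$. Likewise, (1) with $\theta_0=1$ gives
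$$\sum_{i>JN_0}\log(1+F_{u_i})\le\sum_k\min(\lambda_k,1)\le2\log\det(I+F).$$
For $0\le x\le\theta_J$, we have $\log_2(1+x)\le2+\sum_{j=1}^{J-1}2^j\mathbb 1(x>\theta_j)$. Therefore
$$\sum_{i\le JN_0}\log_2(1+F_{u_i})\le J\Big(2N_0+\sum_{j=1}^{J-1}2^jN_j\Big)\le2J\log_2\det(I+F).$$
The last step holds because an eigenvalue $\lambda\in(\theta_k,\theta_{k+1}]$ contributes $2^{k+1}\le2\log_2(1+\lambda)$ to the bracket. Substitute both bounds into (4).

*Lower bound.* Take $H$ from Lem. 4, $n=2^{m-1}$, $a=m/c_1$, and $g_l(\omega)=a^{2^l}\mathbb 1(\omega\le2^{m-l})$. Then $\|K_f\|_{\rm op}\le a^{2^m}$, so $J\le Cm$. By subadditivity of $A\mapsto\log\det(I+A)$,
$$2\mathcal I\le\sum_l2^{m-l}\log(1+a^{2^l})\le m2^{m+1}\log a.$$
If $u$ is spread and $l$ is good for it, then $F_u\ge a^{2^{l-1}}$ on $(2^{m-l-1},2^{m-l}]$. These intervals are disjoint, and each contributes at least $2^{m-2}\log a$ to $\sum_\omega\log(1+F_u)$. So the double sum in (4) is at least $\frac34c_1m^22^{m-2}\log a\ge cm\,\mathcal I$. ∎

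## G. Reduction to a Single Output (Thm. 2)

*Proof of (1).* Let $q=\operatorname{rank}H$ and $\beta=\|H\|_{\rm op}^2$. For $z>0$, let $s_j$ solve $r(s_jK_j)=z$, with $s_j=\infty$ if there is no solution. Put
$$A_z=\sum_jh_jh_j^\top/s_j .$$

*Claim 1: if $\|u\|=1$ and $u^\top A_zu<1$, then $r(K_u)\le\tau(\beta)z$.*

Choose a probability vector with $c_j>(u^\top h_j)^2/s_j$ for all $j$, and put $a_j=(u^\top h_j)^2/c_j$. Then $K_u=\sum_jc_ja_jK_j$, $r(a_jK_j)\le z$, and $\sum_jc_ja_j\le\beta$.

*Claim 2: if $A_z$ has $k$ eigenvalues that are at least one, then $R\ge kz$.*

There is a $k\times p$ matrix $T$ with $\|T\|_{\rm op}\le1$ and $TA_zT^\top=I_k$. For the indices with $s_j<\infty$, put $v_j=Th_j/\sqrt{s_j}$. Let $V$ stack the blocks $v_j^\top\otimes I_n$, and let $D$ be block diagonal with blocks $s_jK_j$. Then $V^\top V=I$ and $V^\top DV\preceq(T\otimes I)K_f(T\otimes I)^\top$. Apply (P1), and then Jensen's inequality along each eigenvector of $V^\top DV$:
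$$R\ge r(V^\top DV)\ge\operatorname{tr}V^\top\varphi(D)V=\sum_j\|v_j\|^2z=kz .$$

Now let $z_i=(1+\epsilon)R/i$ with $\epsilon>0$. By Claim 2, $A_{z_i}$ has at most $i-1$ eigenvalues that are at least one. So $u^\top A_{z_i}u<1$ for all unit vectors in a subspace of $\operatorname{col}(H)$ of dimension at least $q-i+1$. For $i=q,\dots,1$, choose a unit $u_i$ in this subspace orthogonal to $u_{i+1},\dots,u_q$. By Claim 1,
$$R_\perp\le(1+\epsilon)\,\tau(\beta)R\sum_{i=1}^q\frac1i .$$
Let $\epsilon\to0$. ∎

*Proof of (2).* Fix positive amplitudes $a_j$, and put $M_j=a_jK_j$ and $z=\max_jr(M_j)$. Let $\tau_az$ be the maximum of $r$ over convex combinations of the $M_j$. By continuity, $\sup_a\tau_a=\tau(\infty)$, which is at most $m$ by (P2). We construct an ILMM with
$$R_\perp\ge c\,\tau_aR\qquad\text{and}\qquad\|H\|_{\rm op}^2\le\max_ja_j.\tag{5}$$

Following the argument of Kiefer & Wolfowitz (1960), let $\bar K=\sum_jc_jM_j$ maximise $\log\det(I+\bar K)$ over convex combinations. The first-order conditions say that $\operatorname{tr}M_j(I+\bar K)^{-1}\le r(\bar K)$, with equality if $c_j>0$. Hence every convex combination $K'$ satisfies
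$$r(K')\le r(K'+\bar K)\le\operatorname{tr}(K'+\bar K)(I+\bar K)^{-1}\le2r(\bar K),$$
so $r(\bar K)\ge\tau_az/2$. Moreover, whenever $0\le c_j'\le c_j$,
$$r\Big(\sum_jc_j'M_j\Big)\ge\sum_jc_j'\operatorname{tr}M_j(I+\bar K)^{-1}=\Big(\sum_jc_j'\Big)r(\bar K).\tag{6}$$

Split the weights $c_j$ into exactly $2m$ pieces of size at most $1/m$, allowing empty pieces. This is possible because $\sum_j\lceil mc_j\rceil\le2m$. Give each piece of $c_j$ a latent process with kernel matrix $M_j$, and mix these processes with the $2m\times2m$ matrix of Lem. 4. By (P1) and (P2), $R\le2mz$.

At most $m/2$ pieces fail to be good for a spread vector $u$, so the good pieces have total weight at least $1/2$. If $c_j'$ is the weight of the good pieces of $c_j$, then $K_u\succeq(c_1/2)\sum_jc_j'M_j$, where $c_1$ is the constant of Lem. 4. By (P2) and (6), $r(K_u)\ge c\,\tau_az$. Every basis has at least $cm$ spread vectors, so $R_\perp\ge c\,m\tau_az$. Moving the amplitudes into $H$ gives (5). ∎

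## H. Arbitrary Inputs (Prop. 4)

*Proof of the upper bound.* Both risks are continuous in $K_f$, so we may assume that each mixing measure is finitely supported. Splitting every latent process into its EQ components leaves $HH^\top$ unchanged. By Thm. 2(1), it remains to show that $\tau(\beta)\le C\Lambda^{2d+1}$ for EQ kernel matrices $G_j$, where $\Lambda=\log(3+n+\beta)$. Constants depend only on $d$.

Suppose that $r(a_jG_j)\le z$ for all $j$ and $\sum_jc_ja_j\le\beta$. If $z<1/2$, then $a_jG_j\preceq I$, so $\operatorname{tr}a_jG_j\le2z$ and the mixture has risk at most $2z$. Assume that $z\ge1/2$. The terms with $a_j<1/n$ contribute a trace of at most $1\le2z$ to the mixture.

Group the other terms according to the largest $v\in\{1,\frac12,\frac14,\dots\}$ with $v\le a_j$. There are at most $C\Lambda$ groups. By (P2), it suffices to show that the sum $K^{(v)}$ of $c_ja_jG_j$ over one group satisfies $r(K^{(v)})\le C\Lambda^{2d}z$. Rescale space so that the shortest length scale in the group is one, and let $G$ be its kernel matrix. Then $r(vG)\le z$.

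*Light inputs.* Let $\rho_i\ge1$ be the row sums of $G$. Since $G$ has nonnegative entries, $G\preceq\operatorname{diag}(\rho_i)$. With $T=\operatorname{diag}(\min(1,(v\rho_i)^{-1/2}))$, we get $vTGT\preceq I$, and therefore
$$\sum_i\min(v,1/\rho_i)=\operatorname{tr}vTGT\le2r(vTGT)\le2z.\tag{7}$$
Call input $i$ *light* if $v\rho_i<1$, and *heavy* otherwise. Light inputs exist only if $v<1$, in which case the diagonal entries of $K^{(v)}$ are at most $2v$. By (7), the light block of $K^{(v)}$ has trace at most $4z$.

*Heavy inputs.* Partition space into unit cubes indexed by $b\in\mathbb Z^d$, and let $n_b$ count the inputs in cube $b$. Put
$$M_b=\max_{b'}n_{b'}e^{-\|b-b'\|}.$$
Gaussian decay gives $\rho_i\le C_1M_b$ for every input $i$ in cube $b$, for a constant $C_1$. By the triangle inequality, a maximiser $b'$ satisfies $M_{b'}=n_{b'}$.

If $b$ contains a heavy input, then $M_b\ge\max(1,1/(C_1v))$. Hence $n_{b'}\ge1/(C_1v)$ and $\|b-b'\|\le\log n$. Each such cube $b'$ contributes at least $1/C_1$ to the sum in (7), so there are at most $2C_1z$ of them. The heavy inputs thus occupy at most $C\Lambda^dz$ cubes.

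*One cube.* Place the origin at a corner of the cube. Let $P$ project onto the values, at its heavy inputs, of polynomials of degree below $D$. For $\ell\ge1$, write
$$e^{-\|t-t'\|^2/\ell^2}=\mathbb E\,e^{\mathrm i\xi\cdot(t-t')},\qquad\xi\sim\mathcal N(0,2I/\ell^2).$$
On the cube, the Taylor remainder of $e^{\mathrm i\xi\cdot t}$ has mean square at most
$$\mathbb E|\xi\cdot t|^{2D}/D!^2\le(4d)^D/D! .$$
By (P3), the corresponding block of $K^{(v)}$ has risk at most $D^d+n\beta(4d)^D/D!$. For $D=\lceil\max(4de^2,2\Lambda)\rceil$, this is at most $C\Lambda^d$.

Summing over the light block and the heavy blocks gives $r(K^{(v)})\le C\Lambda^{2d}z$. ∎

*Proof of the lower bound.* Fix $J\ge2$. For $l=1,\dots,J$, place near the point $l$ a region of $J$ clusters, spaced $\epsilon^{2l}$ apart, each consisting of $4^l$ coincident inputs. Then $4^J\le n\le2J4^J$. For $j=1,\dots,J$, give kernel $j$ length scale $\epsilon^{2j+1}$ and amplitude $a_j=J4^{-j}$.

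As $\epsilon\to0$, $K_j$ tends to a block-diagonal matrix whose blocks have all entries equal to one. There is one block for each cluster in the regions $l\le j$, and one for each region $l>j$. In the limit,
$$r(a_jK_j)\le J\sum_{l\le j}\varphi(J4^{l-j})+J\le J(\log_4J+4).$$
The uniform mixture of the $a_jK_j$ is block diagonal over the regions and dominates $4^{-l}K_l$ on region $l$. Its risk is therefore at least $J^2/2$.

Hence $\tau_a\ge cJ/\log J$ for small $\epsilon$. By continuity, this persists when coincident inputs are moved slightly apart. Now apply (5). ∎

## I. Anisotropic Kernels (Prop. 5)

*Proof.* Let $\alpha=\nu+d/2$ and $s=m^{1/(2\alpha)}$, so that $g_j(\omega)/m\le g_j(s\omega)$. For any orthonormal basis of $\operatorname{col}(H)$, concavity and subadditivity of $\varphi$ give
$$\sum_i\varphi(F_{u_i}(\omega))\le m\,\varphi\big(\operatorname{tr}F(\omega)/m\big)\le m\,\varphi\big(\operatorname{tr}F(s\omega)\big)\le m\,r(F(s\omega)).$$
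Integrating yields $R_\perp\le ms^{-d}R=m^{2\nu/(2\nu+d)}R$.

For the lower bound, take $H$ from Lem. 4 and
$$g_l(\omega)=\frac m{c_1}\big(1+\|D_l\omega\|^2\big)^{-\alpha},\qquad D_l=\operatorname{diag}(2^l,2^{-l},1,\dots,1).$$
Since $\det D_l=1$, (P2) gives
$$R\le m\int\min\Big(1,\frac m{c_1}\|\omega\|^{-2\alpha}\Big)d\mu\le C_{d,\nu}\,m^{1+d/(2\alpha)} .$$
The boxes $D_l^{-1}(\frac12,1]^d$ are disjoint and have volume $2^{-d}$. If $u$ is spread and $l$ is good for it, then $F_u\ge(1+d)^{-\alpha}$ on box $l$. So each spread vector has risk at least $c_{d,\nu}m$, and $R_\perp\ge c_{d,\nu}m^2$. Dividing gives $R_\perp/R\ge c_{d,\nu}\,m^{1-d/(2\alpha)}=c_{d,\nu}\,m^{2\nu/(2\nu+d)}$. ∎
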